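# THE PRICE OF READING $O(nr)$ ENTRIES IN DETERMINISTIC TUCKER APPROXIMATION IN THE CHEBYSHEV NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $n\times n\times n$ array lie within $\varepsilon$, entry by entry, of a tensor of Tucker rank $(r,r,r)$. We look for the least $c$ such that a deterministic adaptive algorithm reading $Q$ entries can guarantee the entrywise error $c\varepsilon$. We treat the local problem, in which $\varepsilon$ is small and a close starting approximation of exactly this rank is given. Let $r$ be large and $r^2\le n\le r^K$, with $K$ fixed. We prove that the worst-case value of $c$ has order $r^{3/2}$ for all $Q$ between $3nr+8r^3$ and a constant multiple of $nr^2/\log^2n$, and order $r$ for all $Q$ between $20nr^2$ and $n^3-1$. Thus $O(nr^2)$ entries give the same order of accuracy as all entries but one, while passing to $O(nr)$ entries costs a factor of order $\sqrt r$, whichever entries are read. For matrices there is no such jump.

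**Key words.** Tucker decomposition, cross approximation, Chebyshev norm, lower bounds, norming sets, expanders

**AMS subject classifications.** 15A69, 65F55, 41A65, 68Q17

## 1. Introduction

Arrays that come from integral operators or from functions of three variables are often too large to be formed, although any single entry can be evaluated on request. If an $n\times n\times n$ array $\mathcal A$ is close to a Tucker tensor

$$\mathcal T=\mathcal G\times_1W_1\times_2W_2\times_3W_3 \tag{1.1}$$

with an $r_1\times r_2\times r_3$ core $\mathcal G$, then it is described by about $n(r_1+r_2+r_3)+r_1r_2r_3$ numbers.

Oseledets, Savostianov, and Tyrtyshnikov [1] showed that an approximation can be assembled from roughly that many entries. They bounded its Chebyshev error by $c\|\mathcal A-\mathcal T\|_F$, with the *deterioration coefficient* $c=r_1r_2r_3+2r_1r_2+2r_1+1$, and raised the question of a bound symmetric in the ranks. Their proof uses submatrices of maximal volume, whose positions depend on the whole array. For computation they proposed three heuristic cross methods which, for equal ranks, read $O(n^2r)$, $O(nr^2)$, and finally $O(nr)$ entries.

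In this paper we determine what such savings cost in guaranteed accuracy when both errors are measured in the Chebyshev norm. Some assumption is necessary, because an array with one nonzero entry has rank one and cannot be distinguished from zero by a partial inspection. We assume that the ranks are attained with a margin that is large compared with $\varepsilon$, and we give the algorithm a close starting approximation. Definition 2.2 makes this precise and introduces the best possible coefficient $c(n,r,Q)$ for deterministic algorithms that read $Q$ entries. Only entries are counted, not arithmetic operations.

For large $r$ and $r^2\le n\le r^K$ we show that, up to factors depending only on $K$,

$$
c(n,r,Q)\asymp
\begin{cases}
r^{3/2}, & 3nr+8r^3\le Q\le c_0\,nr^2/\log^2 n,\\[2pt]
r, & 20nr^2\le Q\le n^3-1,
\end{cases}
\tag{1.2}
$$

where $c_0>0$ is an absolute constant. Hence the first reduction in [1], from $n^2r$ to $nr^2$ entries, can be made without loss. The second, from $nr^2$ to $nr$, loses a factor of order $\sqrt r$ for every deterministic method. For unequal ranks, under the corresponding restrictions on $n$ and $Q$, the quantity $r^{3/2}$ is replaced by the symmetric expression $\sqrt{r_1r_2r_3}$.

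The main result is the first lower bound in (1.2). It allows arbitrary sets of entries and arbitrary nonlinear processing, and it holds even if the Tucker factors are known exactly.

For matrices, the maximal-volume skeleton has the Chebyshev coefficient $(r+1)^2$ [3, 4], and $2r-1$ rows and columns give $4r$ [5]. Ullrich [6] refined these estimates and showed that the order $r^2$ is sharp for the skeleton formula. For tensors, upper bounds for particular constructions are given in [7, 8, 9, 10], and for tensor trains in [11, 12]. Lower bounds in tensor completion concern, for example, exact recovery from random samples [13] and mean square error under random noise [14]. For a general $m$-dimensional space of functions, $O(m)$ samples give the uniform-norm coefficient $O(\sqrt m)$, and this order is optimal; see [15] and the survey [16].

Our upper bounds are a short application of [15]. The lower bound needs more than the optimality statement of [15], because the space must be a tensor product and the number of samples may exceed its dimension $r^3$ by any fixed power of $r$. We know of no earlier result that locates the threshold near $nr^2$.

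## 2. Notations and definitions

An array is a real function on $[n]^3$, where $[n]=\{1,\dots,n\}$. For vectors, matrices, and arrays, $\|\cdot\|$ denotes the Chebyshev norm, and $\|\cdot\|_\Omega$ is the largest modulus on the index set $\Omega$. The signs $\lesssim$ and $\gtrsim$ hide absolute constants. Logarithms are natural unless a base is shown.

The columns of the $n\times n^2$ unfolding $A^{(k)}$ are the *mode-$k$ fibers* of $\mathcal A$. A *slice* is obtained by fixing one index.

**Definition 2.1.** For $\mathbf r=(r_1,r_2,r_3)$, let $\mathbb T_{\mathbf r}$ be the set of arrays $\mathcal T$ with $\operatorname{rank}T^{(k)}\le r_k$ for $k=1,2,3$. Such an array is *nondegenerate* if all three inequalities are equalities.

We consider only triples $\mathbf r$ for which nondegenerate arrays exist. Then $r_k\le n$, and each rank is at most the product of the other two. If $U_k\subset\mathbb R^n$ are subspaces of dimensions $r_k$, then $U_1\otimes U_2\otimes U_3$ lies in $\mathbb T_{\mathbf r}$ and contains nondegenerate arrays.

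**Definition 2.2.** Let $\mathcal T_0$ be nondegenerate and $\delta>0$. A pair $(\mathcal A,\varepsilon)$ with $0<\varepsilon\le\delta$ is *$\delta$-admissible* if some $\mathcal T\in\mathbb T_{\mathbf r}$ satisfies

$$\|\mathcal T-\mathcal T_0\|\le\delta,\qquad \|\mathcal A-\mathcal T\|\le\varepsilon .$$

An algorithm is given $\mathcal T_0$ and $\varepsilon$. It reads at most $Q$ entries of $\mathcal A$, choosing each position from the values already seen, and returns an array $\tilde{\mathcal A}$ of any form. It has *coefficient $c$ at $\mathcal T_0$* if, for some $\delta>0$, the bound $\|\mathcal A-\tilde{\mathcal A}\|\le c\varepsilon$ holds for all $\delta$-admissible pairs.

We define $c(n,\mathbf r,Q)$ as the supremum over $\mathcal T_0$ of the infimum of these coefficients over deterministic algorithms. For equal ranks we write $c(n,r,Q)$.

The starting approximation does not solve the problem, since $\varepsilon$ may be arbitrarily small compared with $\delta$. A lower bound in this model also holds for algorithms that receive less information or must handle more inputs.

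**Definition 2.3.** An index set $J$ is *$\rho$-norming* for a subspace $X\subset\mathbb R^N$ if $\|v\|\le\rho\|v\|_J$ for all $v\in X$.

We use two known facts about a subspace $X\subset \mathbb R^N$ of dimension $m$.

- **(F1)** It has an $m$-norming set of size $m$, given by a maximal-volume submatrix of a basis matrix [2].
- **(F2)** There are a set $I$ with $|I|\le2m$ and a linear projection $P$ onto $X$ such that $\|Pv\|\le\kappa\sqrt m\,\|v\|_I$ for all $v\in\mathbb R^N$, where $\kappa$ is an absolute constant [15, Theorem 1]. In particular, $I$ is $\kappa\sqrt m$-norming for $X$.

## 3. Upper bounds

We first establish the accuracy that can be attained.

**Theorem 3.1.** *At every nondegenerate $\mathcal T_0$ there are deterministic algorithms with output in $\mathbb T_{\mathbf r}$ and with the following parameters:*

1. *$Q\le2n(r_1+r_2+r_3)+64r_1r_2r_3$ and $c\lesssim\sqrt{r_1r_2r_3}$;*
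2. *for equal ranks, $Q\le3nr+8r^3$ and $c\lesssim r^{3/2}$;*
3. *for equal ranks, $Q\le20nr^2$ and $c\lesssim r$.*

*In the second case each Tucker factor consists of $r$ fibers of $\mathcal A$.*

*Proof.* Fix a set of modes $S\subset\{1,2,3\}$. For $k\in S$ choose a set $J_k$ of columns that is $(\rho_k/2)$-norming for the row space of $T_0^{(k)}$. Read these columns of $A^{(k)}$, and let $X_k$ be their span. By (F2) there is a projection $P_k$ onto $X_k$ with

$$\|P_kv\|\le\lambda_k\|v\|_{I_k},\qquad |I_k|\le2|J_k|,\qquad\lambda_k=\kappa\sqrt{|J_k|}.$$

Let $P_k$ act on the mode-$k$ fibers, and put $\mathcal B=(\prod_{k\in S}P_k)\mathcal A$. This requires only the entries $\mathcal A(x)$ with $x_k\in I_k$ for all $k\in S$.

Let $\mathcal T$ be as in Definition 2.2. Let $\tau$ be the minimum over $k$ of the Chebyshev distance from $T^{(k)}$ to the matrices of rank less than $r_k$. For small $\delta$, the number $\tau$ is bounded away from zero, and the row spaces of $T^{(k)}$ are close to those of $T_0^{(k)}$. We can therefore choose $\delta$ so that $J_k$ is $\rho_k$-norming for the row space of $T^{(k)}$ and

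$$\varepsilon_k:=(1+\lambda_k)\rho_k\varepsilon\le\tau .$$

Denote the columns of $T^{(k)}$ by $t_j$ and their span by $U_k$. For any linear functional $f$ on $U_k$, the vector $(f(t_j))_j$ belongs to the row space. Hence

$$\max_j|f(t_j)|\le\rho_k\max_{j\in J_k}|f(t_j)|.$$

By the separation theorem, every $t_j$ is a combination of the columns in $J_k$ whose coefficients have $\ell_1$-norm at most $\rho_k$. It thus lies within $\rho_k\varepsilon$ of $X_k$, and

$$\|(I-P_k)\mathcal T\|\le\varepsilon_k. \tag{3.1}$$

Now let $f$ have norm one, and take $u\in U_k$ with $f(u)=\|u\|=1$. The vectors $t_j-f(t_j)u$ lie in $\ker f$, so they form a matrix of rank less than $r_k$. Hence $\max_j|f(t_j)|\ge\tau$. By separation again, the convex hull of the vectors $\pm t_j$ contains the ball of radius $\tau$ in $U_k$. Together with (3.1), this gives

$$\|P_ku\|\le(1+\varepsilon_k/\tau)\|u\|\le2\|u\|,\qquad u\in U_k. \tag{3.2}$$

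Put $P_k=I$ for $k\notin S$ and write

$$\mathcal T-P_1P_2P_3\mathcal T=(I-P_1)\mathcal T+P_1(I-P_2)\mathcal T+P_1P_2(I-P_3)\mathcal T .$$

Operations in the other modes keep the mode-$k$ fibers in $U_k$, so (3.1) and (3.2) apply to each term. Adding the contribution of $\mathcal A-\mathcal T$, we obtain

$$\|\mathcal T-\mathcal B\|\le\Big(\prod_{k\in S}\lambda_k+4\sum_{k\in S}(1+\lambda_k)\rho_k\Big)\varepsilon. \tag{3.3}$$

Return a point of the closed set $\mathbb T_{\mathbf r}$ nearest to $\mathcal B$. Its distance from $\mathcal A$ is at most $\varepsilon+2\|\mathcal T-\mathcal B\|$.

For case 1, take $S=\{1,2,3\}$ and choose $J_k$ by (F2), so that $|J_k|\le2r_k$ and $\rho_k=2\kappa\sqrt{r_k}$. The claim follows from (3.3) and $r_k\le\sqrt{r_1r_2r_3}$.

For case 2, use (F1) instead, so that $|J_k|=r$ and $\rho_k=2r$. Here $\mathcal B\in X_1\otimes X_2\otimes X_3$ already has the required form.

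For case 3, take $S=\{2,3\}$ and use (F2). At most $4nr+n(4r)^2$ entries are read, and the coefficient in (3.3) is $O(r)$. ∎

For a generic $\mathcal T$ and small $\varepsilon$, the starting approximation can itself be computed. Suppose the leading $r_1\times r_2\times r_3$ subarray $\mathcal C$ of $\mathcal T$ is nondegenerate. Among the mode-$k$ fibers passing through $\mathcal C$, choose $r_k$ whose matrix $F_k$ has a leading square block $\hat F_k$ of maximal volume. Then

$$\mathcal T=\mathcal C\times_1F_1\hat F_1^{-1}\times_2F_2\hat F_2^{-1}\times_3F_3\hat F_3^{-1}.$$

The same construction applied to $\mathcal A$ gives an array $\mathcal T_0$ that tends to $\mathcal T$ as $\varepsilon\to0$. It uses at most $n(r_1+r_2+r_3)+r_1r_2r_3$ additional entries.

## 4. Lower bounds

Both lower bounds come from an admissible array that agrees with $\mathcal T_0$ on the entries read but is far from it at another point. They are stated in terms of

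$$\omega(n,r)=\frac{r}{\min\{\log n,\ (\log n/\log r)^2\}} .$$

We always have $\omega\ge r/\log n$, and $\omega\ge r/K^2$ if $n\le r^K$.

### 4.1. Almost orthogonal factors

The following lemma is a form of the small-bias constructions of Alon, Goreldich, Håstad, and Peralta [17]. A proof is recalled in Appendix A.

**Lemma 4.1.** *There is an absolute constant $C$ with the following property. Let $8\le r\le n$ and $\gamma=C\,\omega(n,r)^{-1/2}$. Then there are $m\le r/2$ and matrices $V_1,V_2,V_3\in\{\pm1\}^{n\times m}$ such that*

$$\Big|\frac1m\sum_{\nu=1}^m\prod_{k\in S}V_k(x_k,\nu)V_k(y_k,\nu)\Big|\le\gamma \tag{4.1}$$

*whenever $S\subset\{1,2,3\}$ and $x,y\in[n]^3$ differ in a coordinate belonging to $S$.*

In particular, for each index $y_k$ the column space of $V_k$ contains the *peak*

$$p_k(i)=\frac1m\sum_\nu V_k(i,\nu)V_k(y_k,\nu). \tag{4.2}$$

It satisfies $p_k(y_k)=\|p_k\|=1$ and $|p_k(i)|\le\gamma$ for $i\ne y_k$.

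### 4.2. How to hide one entry

Let $\mathcal E_y$ be the array equal to $1$ at $y$ and to $0$ elsewhere.

**Theorem 4.2.** *If $8\le r\le n$ and $Q<n^3$, then $c(n,r,Q)\gtrsim\omega(n,r)$. For $Q<n^3/3$ the same bound holds for randomized algorithms that succeed with probability at least $2/3$ on each admissible pair.*

*Proof.* We construct $\mathcal T_0$ so that every $\mathcal E_y$ is close to a tangent direction of $\mathbb T_{\mathbf r}$ at $\mathcal T_0$.

Pad the matrices $V_k$ with zero columns to size $n\times r$, and let $\mathcal G$ be the $r\times r\times r$ core with ones on the main diagonal and zeros elsewhere. Fix $y$. Let $e_k\in\mathbb R^n$ be the coordinate vector with index $y_k$, and let $p_k$ be the peak (4.2). Set

$$\dot{\mathcal G}(\nu_1,\nu_2,\nu_3)=\prod_{k=1}^3\frac{V_k(y_k,\nu_k)}m,\qquad \dot W_k(:,\nu)=\frac{e_k-p_k}{m}\prod_{j\ne k}V_j(y_j,\nu).$$

For $n\times r$ matrices $W_k$, consider the curve in $\mathbb T_{\mathbf r}$

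$$\mathcal T(\sigma)=(\mathcal G+\sigma\dot{\mathcal G})\times_1(W_1+\sigma\dot W_1)\times_2(W_2+\sigma\dot W_2)\times_3(W_3+\sigma\dot W_3).$$

If $W_k=V_k$, its derivative at zero is

$$\mathcal D_y(x)=p_1(x_1)p_2(x_2)p_3(x_3)+\sum_{k=1}^3(e_k-p_k)(x_k)\,z_k(x),$$

where $z_k(x)$ is the average in (4.1) for $S=\{1,2,3\}\setminus\{k\}$.

The vector $e_k-p_k$ vanishes at $y_k$ and has norm at most $\gamma$. Hence $\mathcal D_y(y)=1$. If $x$ differs from $y$ only in coordinate $k$, then $z_k(x)=1$ and $\mathcal D_y(x)=p_k(x_k)-p_k(x_k)=0$. If $x$ differs from $y$ in at least two coordinates, each of the four terms has modulus at most $\gamma^2$. Therefore

$$\|\mathcal D_y-\mathcal E_y\|\le4\gamma^2 .$$

Keep $\dot{\mathcal G}$ and $\dot W_k$ fixed, and choose $W_k$ of full column rank so close to $V_k$ that $\|\mathcal D_y-\mathcal E_y\|<5\gamma^2$ for all $y$. Then $\mathcal T_0=\mathcal T(0)$ is nondegenerate and does not depend on $y$.

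Fix any $\delta>0$ and put $\sigma=\varepsilon/(5\gamma^2)$. If $\varepsilon$ is small enough, then for every $y$ the array $\mathcal A_y=\mathcal T_0+\sigma\mathcal E_y$ satisfies

$$\|\mathcal A_y-\mathcal T(\sigma)\|\le\sigma\|\mathcal D_y-\mathcal E_y\|+O(\sigma^2)\le\varepsilon,$$

and the pair $(\mathcal A_y,\varepsilon)$ is $\delta$-admissible.

On the input $(\mathcal T_0,\varepsilon)$, a deterministic algorithm leaves some entry $y$ unread. It returns the same array for $\mathcal T_0$ and $\mathcal A_y$. Hence $2c\varepsilon\ge\sigma$, that is, $c\ge1/(10\gamma^2)$.

For a randomized algorithm with $Q<n^3/3$, some $y$ is read with probability less than $1/3$ on the input $(\mathcal T_0,\varepsilon)$. Run the algorithm on $\mathcal T_0$ and on $\mathcal A_y$ with the same random choices. With positive probability it misses $y$ and succeeds on both, which gives the same inequality. ∎

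### 4.3. Towards the threshold: interpolation in a slice

The product $p_1\otimes p_2\otimes p_3$ equals $1$ at $y$ and has modulus at most $\gamma^3$ outside the three slices through $y$. This suggests the coefficient $\gamma^{-3}$, of order $r^{3/2}$. However, an algorithm with $O(nr)$ entries can inspect every slice. We must cancel the product at the inspected points of these slices without increasing it much elsewhere. Those points are arbitrary, and they are chosen after the factors are known.

For this purpose we add hashed functions to the factor spaces. Throughout, $\eta=1/20$. An *$s$-family* is a finite family of maps $h_a:[n]\to[1200s]$ such that

$$\mathbb E_a|h_a(B)|\ge(1-\eta)|B|\qquad\text{for all }B\subset[n]\text{ with }|B|\le8s, \tag{4.3}$$

where $a$ is uniformly distributed. This is a lossless expander. A standard argument, given in Appendix B, produces one with $\lceil20\log(3n)\rceil$ maps. The span $H$ of all functions $g\circ h_a$ then satisfies, for $n\ge2$,

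$$\dim H\le C_1s\log n \tag{4.4}$$

with an absolute constant $C_1\ge 6$.

Given a map on an ordered set, call an element *repeated* if it has the same image as an earlier one. We use the following observation twice.

> $(*)$ Suppose the map is random and every initial segment of length $j$ has an image of mean size at least $(1-\theta)j$. If the elements carry nonincreasing nonnegative weights, then the expected weight of the repeated elements is at most $\theta$ times the total weight.

This is the hypothesis itself when the weight is the indicator of an initial segment, and every nonincreasing nonnegative weight is a nonnegative combination of such indicators.

The next lemma is the dual form of the $\ell_1$ estimate for expanders of Berinde et al. [18], with some hash values forbidden.

**Lemma 4.3.** *Let $\varphi_a:X\to Y$ be a finite family of maps between finite sets, let $Z_a\subset Y$, and let $\Sigma\subset X$. Suppose that*

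$$\mathbb E_a|\varphi_a(\Sigma')|\ge(1-\theta)|\Sigma'|\quad(\Sigma'\subset\Sigma),\qquad \mathbb P_a\{\varphi_a(x)\in Z_a\}\le\theta'\quad(x\in\Sigma),$$

*where $2\theta+\theta'\le1/2$. Then every function $f$ on $\Sigma$ is the restriction of a function $\mathbb E_a\,g_a\circ\varphi_a$ with $\|g_a\|\le2\|f\|_\Sigma$ and $g_a=0$ on $Z_a$.*

*Proof.* Consider the restrictions to $\Sigma$ obtained with $\|g_a\|\le1$ and $g_a=0$ on $Z_a$. They form a compact convex set whose support function at $w\in\mathbb R^\Sigma$ is

$$N(w)=\mathbb E_a\sum_{\beta\notin Z_a}\Big|\sum_{x\in\Sigma:\ \varphi_a(x)=\beta}w(x)\Big| .$$

Order $\Sigma$ by nonincreasing weight $|w(x)|$. The modulus of each inner sum is at least the total weight of its elements minus twice the weight of its repeated elements. By $(*)$,

$$N(w)\ge(1-\theta'-2\theta)\|w\|_1\ge\tfrac12\|w\|_1 .$$

Hence the convex set contains the cube $[-1/2,1/2]^\Sigma$. ∎

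We also need the usual closure operation for expanders.

**Lemma 4.4.** *For an $s$-family, every nonempty $B\subset[n]$ with $|B|\le4s$ lies in a set $\bar B$ with $|\bar B|\le8s$ such that*

$$\mathbb P_a\{h_a(i)\in h_a(\bar B)\}\le2\eta\qquad\text{for all }i\notin\bar B .$$

*Proof.* Starting from $B$, add indices that violate the inequality for the current set, one at a time. Each addition increases the mean size of the image by less than $1-2\eta$. After $|B|$ additions we would have $2|B|$ indices with mean image size less than $2(1-\eta)|B|$, contrary to (4.3). So the process stops earlier. ∎

The product of two $s$-families does not expand all sets of $s^2$ points, since these might lie in one row. The next lemma shows that it does expand them if no row or column is overloaded. Products of random bipartite graphs were studied under a similar condition by Dasarathy et al. [19], whose recovery theorem fixes the sparse matrix before the graphs are drawn. Here the statement must hold for all supports at once. The two-stage count below is in the spirit of the analysis of zig-zag products in [20].

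**Lemma 4.5.** *Let $(h_a)$ be an $s$-family and $(h'_b)$ an $s'$-family. Let $\Sigma\subset[n]^2$ have at most $s'$ points in each row, at most $s$ points in each column, and at most $ss'$ points in all. Then*

$$\mathbb E_{a,b}\,\big|\{(h_a(i),h'_b(j)):(i,j)\in\Sigma\}\big|\ge(1-3\eta)|\Sigma| .$$

*Proof.* Order the rows by nonincreasing number of points, and divide them into consecutive groups of $s$ rows (the last group may be shorter). For a given $a$, delete points of two kinds.

- Delete all points of a row whose index is repeated under $h_a$ within its group. By $(*)$, applied to each group, this removes at most $\eta|\Sigma|$ points on average.
- In each column, delete the points whose row indices are repeated under $h_a$ among the points of $\Sigma$ in that column. By (4.3), this also removes at most $\eta|\Sigma|$ points on average.

Fix a value $\beta$ and consider the surviving points with $h_a(i)=\beta$. They lie in distinct columns and occupy at most one row of each group. A row of the first group has at most $s'$ points. A row of any later group has at most the average number of points in a row of the preceding group. So there are at most $s'+|\Sigma|/s\le2s'$ such points.

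Thus (4.3) for the second family applies to their column indices. Summing over $\beta$ and averaging over $a$ gives the lower bound $(1-\eta)(1-2\eta)|\Sigma|$. ∎

### 4.4. The three-dimensional construction

We can now prove the main result.

**Theorem 4.6.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge 2$ and $r_k\ge C_0\log n$ for $k=1,2,3$. Put*

$$\omega_k=\omega(n,r_k),\qquad Q_*=c_0\,\frac{n\min\{r_1r_2,\ r_1r_3,\ r_2r_3\}}{\log^2n}.$$

*Then there are subspaces $U_k\subset\mathbb R^n$ of dimensions $r_k$ such that, for every $\Omega\subset[n]^3$ with $|\Omega|\le Q_*$, some $\mathcal F\in U_1\otimes U_2\otimes U_3$ and some $y\notin\Omega$ satisfy*

$$\mathcal F(y)=1,\qquad\|\mathcal F\|_\Omega\lesssim(\omega_1\omega_2\omega_3)^{-1/2}. \tag{4.5}$$

*Consequently, $c(n,\mathbf r,Q)\gtrsim\sqrt{\omega_1\omega_2\omega_3}$ for all $Q\le Q_*$.*

*Proof.* Take $C_0=2C_1$ and $s_k=\lfloor r_k/(C_0\log n)\rfloor$. Then $r_k\ge8$ and $1\le s_k\le n$. Choose an $s_k$-family whose space $H_k$ satisfies (4.4), so that $\dim H_k\le r_k/2$.

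Lemma 4.1 with $r=r_k$ gives a space of dimension at most $r_k/2$ that contains a peak at every index, with off-peak bound $\gamma_k=C\omega_k^{-1/2}$. Let $U_k$ be any $r_k$-dimensional space containing this space and $H_k$.

With $c_0=1/(32C_0^2)$, the condition $|\Omega|\le Q_*$ implies

$$|\Omega|\le\tfrac18\,n\,s_js_k\qquad\text{for all }j\ne k. \tag{4.6}$$

Below, $\{j,k,l\}=\{1,2,3\}$.

*Step 1: choice of the point.* There is $y\notin\Omega$ such that, for each $k$,

- the slice $x_k=y_k$ contains at most $s_js_l$ points of $\Omega$;
- the mode-$k$ fiber through $y$ contains at most $s_k$ points of $\Omega$.

Indeed, for a uniformly random $y$, the expected numbers of points of $\Omega$ in such a slice, in such a fiber, and at $y$ itself are $|\Omega|/n$, $|\Omega|/n^2$, and $|\Omega|/n^3$. By (4.6) and Markov's inequality, each of the seven requirements fails with probability at most $1/8$.

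*Step 2: removal of the overloaded lines.* Let $B_k\subset[n]$ consist of

- the index $y_k$;
- the $k$th coordinates of the points of $\Omega$ on the mode-$k$ fiber through $y$;
- for each $j\ne k$, the indices $i$ for which the line $\{x_j=y_j,\ x_k=i\}$ contains more than $s_l$ points of $\Omega$.

The slice $x_j=y_j$ has at most $s_ks_l$ points of $\Omega$, so each $j$ contributes at most $s_k$ indices. Hence $|B_k|\le3s_k+1\le4s_k$. Let $\bar B_k$ be the set given by Lemma 4.4.

Let $p_k\in U_k$ be a peak at $y_k$. Apply Lemma 4.3 to $\Sigma=\bar B_k$, with $\theta=\eta$ and no forbidden values. It gives $u_k\in H_k$ with

$$u_k(y_k)=0,\qquad u_k=p_k\ \text{ on }\bar B_k\setminus\{y_k\},\qquad\|u_k\|\le2\gamma_k .$$

The corrected peak $q_k=p_k-u_k\in U_k$ satisfies

$$q_k(y_k)=1,\qquad q_k=0\ \text{ on }\bar B_k\setminus\{y_k\},\qquad|q_k(i)|\le3\gamma_k\quad(i\ne y_k). \tag{4.7}$$

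*Step 3: interpolation on the rest of each slice.* Put

$$\Sigma_1=\{(x_2,x_3):\ (y_1,x_2,x_3)\in\Omega,\ x_2\notin\bar B_2,\ x_3\notin\bar B_3\}.$$

By Steps 1 and 2, this set and all its subsets satisfy the hypotheses of Lemma 4.5 with $s=s_2$ and $s'=s_3$.

Let $(h_a)$ and $(h'_b)$ be the families of modes 2 and 3. Apply Lemma 4.3 to the maps $h_a\times h'_b$, forbidding the pairs whose first component lies in $h_a(\bar B_2)$ or whose second component lies in $h'_b(\bar B_3)$. Lemma 4.5 gives $\theta=3\eta$ and Lemma 4.4 gives $\theta'=4\eta$, so $2\theta+\theta'=1/2$. We obtain a matrix $R_1\in H_2\otimes H_3$ such that

$$
\begin{aligned}
&R_1(x_2,x_3)=q_2(x_2)q_3(x_3)&&\text{on }\Sigma_1,\\
&R_1(x_2,x_3)=0&&\text{if }x_2\in\bar B_2\text{ or }x_3\in\bar B_3,\\
&\|R_1\|\le18\gamma_2\gamma_3 .
\end{aligned}
\tag{4.8}
$$

Construct $R_2(x_1,x_3)$ and $R_3(x_1,x_2)$ in the same way, and define $\mathcal F\in U_1\otimes U_2\otimes U_3$ by

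$$
\begin{aligned}
\mathcal F(x)={}&q_1(x_1)q_2(x_2)q_3(x_3)-q_1(x_1)R_1(x_2,x_3)\\
&-q_2(x_2)R_2(x_1,x_3)-q_3(x_3)R_3(x_1,x_2).
\end{aligned}
$$

*Step 4: the values on $\Omega$.* Since $y_k\in\bar B_k$, all three corrections vanish at $y$, and $\mathcal F(y)=1$.

Let $x\in\Omega$ have $x_1=y_1$. Then the terms with $R_2$ and $R_3$ vanish, so

$$\mathcal F(x)=q_2(x_2)q_3(x_3)-R_1(x_2,x_3).$$

This is zero if $(x_2,x_3)\in\Sigma_1$. Otherwise $R_1(x_2,x_3)=0$, and by symmetry we may assume $x_2\in\bar B_2$. If $x_2\ne y_2$, then $q_2(x_2)=0$. If $x_2=y_2$, then $x\ne y$ lies on the mode-3 fiber through $y$, so $x_3\in B_3\setminus\{y_3\}$ and $q_3(x_3)=0$.

The same argument applies to the other two slices. Thus $\mathcal F$ vanishes at every point of $\Omega$ that shares a coordinate with $y$. At a point sharing no coordinate with $y$, (4.7) and (4.8) give

$$|\mathcal F(x)|\le(27+3\cdot54)\gamma_1\gamma_2\gamma_3=189\gamma_1\gamma_2\gamma_3 .$$

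This proves (4.5).

*Step 5: the bound for algorithms.* Choose a nondegenerate $\mathcal T_0\in U_1\otimes U_2\otimes U_3$, and fix any $\delta>0$. For a set $\Omega$ as above, put

$$\sigma=\frac{\varepsilon}{189\gamma_1\gamma_2\gamma_3},\qquad\mathcal T=\mathcal T_0+\sigma\mathcal F,\qquad 
\mathcal A_\Omega=\begin{cases}\mathcal T_0&\text{on }\Omega,\\ \mathcal T&\text{elsewhere.}\end{cases}$$

Then $\mathcal T\in\mathbb T_{\mathbf r}$ and $\|\mathcal A_\Omega-\mathcal T\|\le\varepsilon$. There are finitely many sets $\Omega$, so we can fix $\varepsilon$ so small that all pairs $(\mathcal A_\Omega,\varepsilon)$ are $\delta$-admissible.

Now let $\Omega$ be the set that the algorithm reads on the input $(\mathcal T_0,\varepsilon)$. Its run on $(\mathcal A_\Omega,\varepsilon)$ is identical, while the two arrays differ by $\sigma$ at $y$. Hence $c\ge1/(378\gamma_1\gamma_2\gamma_3)$. ∎

The tensors $\mathcal T_0$ and $\mathcal T$ in this proof have the same factors. The loss therefore occurs already in the recovery of the core.

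**Corollary 4.7.** *Fix $K\ge2$. If $r$ is sufficiently large in terms of $K$ and $r^2\le n\le r^K$, then (1.2) holds. More generally, if $r_{\min}=\min_kr_k$ is sufficiently large and $n\le r_{\min}^K$, then*

$$c(n,\mathbf r,Q)\asymp\sqrt{r_1r_2r_3}\qquad\text{whenever}\qquad2n(r_1+r_2+r_3)+64r_1r_2r_3\le Q\le Q_* .$$

*The implied constants depend only on $K$.*

*Proof.* Under these assumptions $r_k\ge C_0\log n$ and $\omega(n,r_k)\ge r_k/K^2$. Combine Theorems 3.1, 4.2, and 4.6. ∎

## 5. Concluding remarks

The jump in (1.2) has no counterpart for matrices. The proof of Theorem 3.1 with one projected mode uses $2r$ columns and $4r$ rows and gives the coefficient $O(r)$. The proof of Theorem 4.2 applies with the tangent direction

$$e_1e_2^\top-(e_1-p_1)(e_2-p_2)^\top .$$

So for $n\le r^K$ the optimal coefficient for matrices has order $r$ throughout the range $6nr\le Q<n^2$.

Some upper restriction on $n$ is necessary in (1.2). By the usual volume estimate for nets, each space $X_k$ in case 1 of Theorem 3.1 has a 2-norming set of at most $5^{2r}$ indices. If $n\ge5^{6r}$, the product of these sets has at most $n$ points and is 8-norming for $X_1\otimes X_2\otimes X_3$. This space contains $P_1P_2P_3\mathcal T$, which is within $O(r)\varepsilon$ of $\mathcal A$. A best Chebyshev fit on the product set therefore gives the coefficient $O(r)$ from $O(nr)$ entries.

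Our lower bounds concern noise that is bounded entrywise, and algorithms that learn about $\mathcal A$ through the entries they read. They do not restrict estimates under the stronger hypothesis $\|\mathcal A-\mathcal T\|_F\le\varepsilon$, or existence theorems whose index sets depend on the whole array. The constants have not been optimized.

Two questions remain open. The position of the jump is determined only up to the factor $\log^2n$. Also, for a method with random checks, such as those used in [1], Theorem 4.6 supplies a bad input for each fixed outcome of the random choices. If instead a small failure probability is allowed on each input, our results only place the optimal coefficient for $O(nr)$ entries between the orders $r$ and $r^{3/2}$, for $r^2\le n\le r^K$.

## Appendix A. How to construct the sign matrices

We prove Lemma 4.1. Put $\ell=\lceil\log_2n\rceil$, identify $[n]$ with a subset of $\mathbb F_2^\ell$, and let $\iota_k$ embed this space as the $k$th block of $\mathbb F_2^{3\ell}$.

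It suffices to find $m\le r/2$ characters $\chi_\nu$ of $\mathbb F_2^{3\ell}$, not necessarily distinct, whose average has modulus at most $\gamma$ at every nonzero vector. Indeed, with $V_k(i,\nu)=\chi_\nu(\iota_ki)$, the expression in (4.1) is this average at $\sum_{k\in S}\iota_k(x_k+y_k)\ne0$.

First, take $m=\lfloor r/2\rfloor$ independent random characters. By Hoeffding's inequality, the probability that some average exceeds $t$ in modulus is at most $2^{3\ell+1}e^{-mt^2/2}$. This is less than one for some $t\lesssim\sqrt{(\log n)/r}$.

Second, let $q\ge2$ be the largest power of two with $q^2\le r/2$, and put $N=\lceil3\ell/\log_2q\rceil$. Embed $\mathbb F_2^{3\ell}$ linearly into the polynomials $f$ over $\mathbb F_q$ of degree less than $N$. Use the $m=q^2$ characters

$$f\mapsto(-1)^{\operatorname{Tr}(\beta f(\alpha))},\qquad\alpha,\beta\in\mathbb F_q .$$

Their average at $f\ne0$ is the fraction of the elements of $\mathbb F_q$ that are roots of $f$. This is at most

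$$\frac{N-1}q\lesssim\frac{\log n}{\sqrt r\,\log r}.$$

The better of the two constructions proves the lemma. ∎

## Appendix B. The hash functions

We show that an $s$-family with $L=\lceil20\log(3n)\rceil$ maps exists. Choose all values $h_a(i)\in[1200s]$ independently and uniformly.

Fix a set $B$ of size $b$ with $1\le b\le8s$, and reveal its $Lb$ hash values one at a time. Conditionally on the preceding values, each repeats an earlier value of the same map with probability at most $1/150$. If (4.3) fails for $B$, there are at least $t=\lceil\eta Lb\rceil$ repetitions. This has probability at most

$$\binom{Lb}{t}150^{-t}\le\Big(\frac{20e}{150}\Big)^t\le e^{-t}\le(3n)^{-b}.$$

There are at most $n^b$ sets of size $b$, so the total probability of failure is at most $\sum_{b\ge1}3^{-b}=1/2$. Finally, $\dim H\le1200sL$, which gives (4.4). ∎
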